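# Out-Degree Governs the Regret of Bandits with Unknown Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization under network interference when the network is unknown. Each of $n$ units receives a treatment in every round, each reward depends on at most $k\ge2$ treatments, and each treatment affects at most $\Delta$ rewards. Agarwal et al. (2024) obtained regret of order $n^{1/3}T^{2/3}$ by estimating the whole model, and asked for lower bounds and for optimal dependence on $T$ at no cost in $n$. We prove that in their setting, where $\Delta$ is unrestricted, the minimax regret on large networks is $T^{2/3+o(1)}$. This rate is suboptimal when $\Delta$ is small. For $T^{1/(3k^2+2)}\le\Delta\le T^{1/(3k)}$, the minimax regret is $(\Delta^kT^{2\kappa+1})^{1/(3\kappa+2)}T^{o(1)}$, where $\kappa=k(k-1)$. For constant $\Delta\ge3$, the optimal exponent lies strictly between $1/2$ and $2/3$, and we determine it up to $O(k^{-3})$. The lower bound hides an induced matching in the network. The algorithm does not recover the network and uses a random sample of parent sets to decide where to explore.

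## 1 INTRODUCTION

Multi-armed bandits are a standard model of online experimentation. In many experiments the agent treats a whole population at once, and the outcome of one unit depends on the treatments of others. For example, a discount on one product changes the revenue of its competitors. Bandits with network interference describe these dependencies by a graph (Agarwal et al., 2024; Jia et al., 2024; Jamshidi et al., 2025).

If the graph is known and has bounded degree, regret $\tilde O(\sqrt T)$ per unit is achievable (Jamshidi et al., 2025). For an unknown sparse graph, Agarwal et al. (2024) explore uniformly, estimate every reward function, and commit, at regret $\tilde O(n^{1/3}T^{2/3})$. They argue that the exponent $2/3$ cannot be improved, but leave lower bounds open. Wang et al. (2026) note that the optimality of this rate remains unclear.

A result on causal bandits gives reason to doubt that the graph must be learned. Shahverdikondori, Etesami and Kiyavash (2025) consider a single reward with $k$ unknown parents. They show that identifying the parents can conflict with minimizing regret, and that identification is unnecessary because a short random list of actions contains an optimal one. When all variables can be set, their regret is $\tilde O(\sqrt T)$ for every $n$.

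In this work, we ask how much of this survives when $n$ rewards with different unknown parents share one action. Our results concern arbitrary local reward functions and worst-case regret. They are information-theoretic, and the algorithm is not computationally efficient.

We make the following contributions:

- We prove a lower bound for every out-degree $\Delta\ge3$. For $\Delta\ge T^{1/(3k)}$ it is $T^{2/3-o(1)}$, which settles the optimal exponent in the model of Agarwal et al.
- We give an algorithm whose regret is polylogarithmic in $n$ and improves on $T^{2/3}$ for smaller $\Delta$. It matches the lower bound up to a factor $T^{o(1)}$ whenever $\Delta\ge T^{1/(3k^2+2)}$.
- We show that on bounded-degree networks, including undirected networks of degree three, neither $\sqrt T$ nor $T^{2/3}$ is the right rate. A small gap between our two exponents remains in this regime.

### 1.1 Related Work

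**Bandits with Interference.** Wang et al. (2026) assume linear rewards. Per unit, they obtain $\tilde O(\sqrt T)$ when the out-degrees are known, and leave a gap between $\Omega(\sqrt T)$ and $\tilde O(T^{2/3})$ otherwise. Our hard instances use products of treatments and do not address that gap. Gleich et al. (2026) treat unknown networks under additive spillovers or a known minimum effect size, with bounds polynomial in $n$. Hao et al. (2020) prove a $T^{2/3}$ lower bound for sparse linear bandits by designing the action set. This does not transfer to our problem, where every treatment vector is available and all $n$ rewards are observed.

**Unknown Parents.** Two ideas come from Shahverdikondori et al. (2025). One is to make informative actions costly and to count how many hidden parent configurations a single action can test. The other is to replace identification by a random subset of actions.

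**Combinatorial Tools.** Our induced matchings are a hypergraph variant of the geometric constructions of Behrend (1946), Ruzsa and Szemerédi (1978) and Alon et al. (2012). Goel et al. (2012) hid such matchings to prove streaming lower bounds. Lemma 3.2 is inspired by the fingerprints of the container method (Balogh et al., 2015; Saxton and Thomason, 2015; Campos and Samotij, 2024). We also use halving (Littlestone, 1988) and action elimination (Even-Dar et al., 2006). We prove all the statements we need from these sources.

## 2 PRELIMINARIES AND PROBLEM SETUP

Fix integers $k,\ell\ge2$. Constants may depend on $k$ and $\ell$. We write $H=\ln(enT)$, and $\tilde O$ hides powers of $H$.

**Action:** In round $t$, the agent chooses $x_t\in[\ell]^n$, which assigns one of $\ell$ treatments to each unit.

**Reward:** Unit $i$ has a mean reward $\mu_i:[\ell]^n\to[0,1]$ that depends only on the coordinates in a parent set $\mathrm{Pa}_i\subseteq[n]$. The agent observes $Y_{t,i}=\mu_i(x_t)+\xi_{t,i}$ for every $i$. Each $\xi_{t,i}$ is centered and $1$-sub-Gaussian given the past and $x_t$.

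**Environments:** The class $\mathcal E(n,k,\Delta)$ contains the instances in which $|\mathrm{Pa}_i|\le k$ for all $i$ and each coordinate belongs to at most $\Delta$ parent sets. The sparsity assumption of Agarwal et al. is the case $\Delta=n$.

**Regret:** Let $\mu=\frac1n\sum_i\mu_i$. The *gap* of $x$ is $\max_{x'}\mu(x')-\mu(x)$. The regret $R_T(\pi,\mathcal V)$ of a policy $\pi$ on an instance $\mathcal V$ is the expected sum of the gaps of $x_1,\dots,x_T$.

**Agent's objective:** The agent knows $n,k,\ell,\Delta,T$ but not the parent sets. It aims to attain
$$R_T^*=\inf_\pi\ \sup_{\mathcal V\in\mathcal E(n,k,\Delta)}R_T(\pi,\mathcal V).$$

With $\kappa=k(k-1)$ and $\kappa'=(k-1)^2$, our bounds are stated in terms of
$$\overline R=\min\Big\{T^{2/3},\ \big(\Delta^kT^{2\kappa+1}\big)^{\frac1{3\kappa+2}}\Big\},\qquad
\underline R=\min\Big\{\overline R,\ \big(\Delta^{2k-1}T^{2\kappa'+1}\big)^{\frac1{3\kappa'+2}}\Big\}.$$

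## 3 UNKNOWN NETWORK

We first establish the lower bound and then present the algorithm. Complete proofs are in Appendix A.

### 3.1 Lower Bound

**Theorem 3.1 (Unknown Network Lower Bound).** *There is a constant $C$ such that, for all $\Delta\ge3$, $T\ge C$ and $n\ge T^{1/(k-1)}$,*
$$R_T^*\ \ge\ e^{-C\sqrt{\ln T}}\,\underline R .$$
*This holds even when the noise variables are independent standard Gaussians.*

**Proof Sketch:** We divide the network into blocks. In each block, known rewards penalize treating units outside a *codeword*. One hidden matching of $k$-sets carries a small bonus, paid to *sensor* units whose $k$ parents are all treated. A codeword can test only one of the candidate matchings, so testing many at once incurs a penalty. The sensors are scattered over the population, which prevents the agent from pooling their signals. The agent must therefore pay the penalty or forgo the bonus.

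Some growth condition on $n$ is needed, since for fixed $n$ there are finitely many arms and the regret is $O(\sqrt T)$.

### 3.2 Algorithm and Upper Bound

The algorithm maintains a set $\mathcal A$ of nearly optimal actions and must predict the rewards everywhere on $\mathcal A$. Playing inside $\mathcal A$ is cheap, but a wrong prediction may be visible at very few actions. We first study a noiseless version of this task.

Let $\mathcal J$ be the set of functions $[\ell]^n\to\{0,\dots,T\}$ that depend on at most $k$ coordinates, so that $\ln|\mathcal J|=O(H)$. Let $\phi_i\in\mathcal J$ be an unknown function of the coordinates in $\mathrm{Pa}_i$. We may assume that parent sets are nonempty, since adding $i$ to an empty $\mathrm{Pa}_i$ raises $\Delta$ by at most one. Given predictions $u_i:\mathcal A\to\mathbb R$, a list of actions *exposes* unit $i$ if $\phi_i\ne u_i$ somewhere on the list.

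**Lemma 3.2 (Small Menu of Short Lists).** *Let $\delta\in(0,1]$ and let $j$ be an integer with $1\le j\le1+\delta n/(4\Delta)$. From $\mathcal A$ and $(u_i)$, without knowing $(\phi_i)$ or the parent sets, one can construct a family $\mathcal M$ of subsets of $\mathcal A$ with*
$$|\mathcal M|\le(1+n|\mathcal J|)^{j-1},\qquad \max_{L\in\mathcal M}|L|\in\tilde O\Big(\frac\Delta\delta\Big(\frac nj\Big)^{k-1}\Big)$$
*and the following property. If some $x^*\in\mathcal A$ exposes every unit of a set $U$ with $|U|\ge\delta n$, then some $L\in\mathcal M$ exposes at least half of $U$.*

Since $\ln|\mathcal M|\in\tilde O(j)$, a small sample of units suffices to select a good list. Algorithm 1 obtains this sample by changing only a fraction $w$ of the treatments.

To allow for rounding later, we use the following query model. A query at $x$ returns, for each $i$, either $\phi_i(x)$ or a blank. A fixed, unknown set of *clean* units never returns blanks.

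Fix $x^0\in\mathcal A$. For $W\subseteq[n]$, let $z^W$ agree with $z$ on $W$ and with $x^0$ elsewhere, and put $\phi_i^W(z)=\phi_i(z^W)$. Let $\mathrm{ess}(\phi)$ be the number of coordinates on which $\phi$ actually depends. Let $\mathcal Z$ be a set of $O(H)$ actions on which any two members of $\mathcal J$ differ (Lemma A.1).

---

**Algorithm 1** $\ \mathrm{Predict}(\mathcal A,\delta,w)$

1. If $w\ge1$, query all of $\mathcal Z$ and return, for each unit, the member of $\mathcal J$ matching its answers (zero if it gave a blank).
2. Otherwise set $\mathcal J_i=\mathcal J$ for all $i$. For a large constant $C_1$, set
$$j=1+\Big\lfloor\frac{\delta nw^k}{C_1\Delta H}\Big\rfloor,\qquad\rho=\Big\lceil\frac{2^{k+6}(1+\log_2|\mathcal J|)}{\delta}\Big\rceil .$$
3. Repeat $\rho$ times:
   - Let $u_i(x)$ be a most frequent value of $\phi(x)$ over $\phi\in\mathcal J_i$ (zero if $\mathcal J_i=\emptyset$). Construct $\mathcal M$ by Lemma 3.2.
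   - Draw $W$ by including each coordinate independently with probability $w$. Query $z^W$ for all $z\in\mathcal Z$. These *probes* reveal $\phi_i^W$ for each unit that gives no blank.
   - Summing over those units, choose $L\in\mathcal M$ to maximize
   $$s(L)=\sum_i w^{-\mathrm{ess}(\phi_i^W)}\,\mathbf 1\{\phi_i^W\in\mathcal J_i\text{ and }\phi_i^W\ne u_i\text{ somewhere on }L\}.$$
   - Query all of $L$. Delete from each $\mathcal J_i$ the functions that contradict an answer. A blank contradicts every function.
4. Return, for each $i$ and $x$, a most frequent value among the $\rho$ predictions $u_i(x)$.

---

**Lemma 3.3 (Uniform Prediction).** *Let $\delta\in[1/T,1]$. With probability $1-O(1/T)$, at every $x\in\mathcal A$ the output of Algorithm 1 is wrong for at most $4\delta n$ clean units. If $w<1$, the algorithm makes $\tilde O(1/\delta)$ probes and $\tilde O(\Delta^k\delta^{-k-1}w^{-\kappa})$ further queries, and the latter all lie in $\mathcal A$.*

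To estimate $\mu$ to accuracy about $\epsilon$, we round the rewards at each dyadic resolution $\eta\ge\epsilon$ and tolerate errors on a fraction $\epsilon/\eta$ of the units. Define
$$K=2\ell^k+1,\qquad\alpha=1+24K(1+\log_2T),\qquad w_\epsilon=\min\{1,(\Delta^k\epsilon)^{1/(\kappa+1)}\}.$$

---

**Algorithm 2** (stopped after $T$ rounds)

1. Set $\mathcal A=[\ell]^n$.
2. For $\epsilon=1,\frac12,\frac14,\dots$ while $\epsilon\ge\overline R/T$:
   - For each $\eta\in\{1,\frac12,\dots,\epsilon\}$ and each offset $o\in\{0,\dots,K-1\}$, run $\mathrm{Predict}(\mathcal A,\epsilon/\eta,w_\epsilon\eta/\epsilon)$ on $\phi_i=\lfloor\mu_i/\eta+o/K\rfloor$. Answer its queries by repeated plays.
   - Combine the outputs into an estimate $\hat\mu$ on $\mathcal A$. Appendix A.3 specifies the query answers and this combination.
   - Remove from $\mathcal A$ every $x$ with $\hat\mu(x)<\max_{\mathcal A}\hat\mu-2\alpha\epsilon$.
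3. Play any action of $\mathcal A$ in the remaining rounds.

---

**Theorem 3.4 (Unknown Network Upper Bound).** *For all $n,\Delta,T$, the regret of Algorithm 2 on every instance in $\mathcal E(n,k,\Delta)$ is $\tilde O(\overline R)$.*

## 4 MINIMAX RATES

We now compare the two bounds. Let $\gamma(y)=\frac{2y+1}{3y+2}=\frac23-\frac1{9y+6}$.

**Corollary 4.1 (Minimax Regret).** *Let $T\to\infty$ with $n\ge T^{1/(k-1)}$ and $\ln n=T^{o(1)}$.*

1. *If $\Delta\ge T^{1/(3k)}$, and in particular if $\Delta=n$, then $R_T^*=T^{2/3+o(1)}$.*
2. *If $T^{1/(3k^2+2)}\le\Delta\le T^{1/(3k)}$, then $R_T^*=\Delta^{k/(3\kappa+2)}\,T^{\gamma(\kappa)+o(1)}$.*
3. *If $\Delta\ge3$ is constant, then $T^{\gamma(\kappa')-o(1)}\le R_T^*\le T^{\gamma(\kappa)+o(1)}$.*

The first values of $k$ give the following rates.

| $k$ | Range of $\Delta$ in case 2 | Regret in case 2 | Exponent in case 3 |
|---|---|---|---|
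| 2 | $[T^{1/14},T^{1/6}]$ | $\Delta^{1/4}T^{5/8}$ | $[3/5,\ 5/8]$ |
| 3 | $[T^{1/29},T^{1/9}]$ | $\Delta^{3/20}T^{13/20}$ | $[9/14,\ 13/20]$ |
| 4 | $[T^{1/50},T^{1/12}]$ | $\Delta^{2/19}T^{25/38}$ | $[19/29,\ 25/38]$ |

**Remark 4.2 (Other Network Conventions).** If one requires $i\in\mathrm{Pa}_i$, our hard instances lie in $\mathcal E(n,k+1,\Delta+1)$. For large $n$ and unrestricted out-degree, the exponent is then $2/3$ whenever three or more parents are allowed.

Suppose instead that each reward depends on a closed neighborhood in an unknown undirected graph of maximum degree $m\ge3$. Theorem 3.4 applies with $k=\Delta=m+1$. Theorem 3.1 applies with $k=m$ and $\Delta=3$, because in its instances no unit that has parents is itself a parent. The exponent therefore lies in $[\gamma((m-1)^2),\gamma(m^2+m)]\subset(1/2,2/3)$.

## 5 DISCUSSION AND FUTURE WORK

With one reward and unrestricted interventions, ignorance of the parents costs at most logarithmic factors. We showed that with many rewards it changes the exponent of $T$, by an amount that depends on the out-degree. The rate $T^{2/3}$ obtained by estimating the whole model is optimal when hubs are allowed, and it can be improved polynomially when degrees are bounded.

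Our bounds do not match for $\Delta<T^{1/(3k^2+2)}$. For constant $\Delta$, the exponents in Corollary 4.1 differ by at most $1/40$, and by $O(k^{-3})$ as $k$ grows. The gap arises because our probes need all $k$ parents of a unit to fall in $W$, whereas in the hard instances one parent can come from a codeword at no cost. Adapting to an unknown $\Delta$ and finding oracle-efficient algorithms also remain open.

# Supplementary Materials

## A OMITTED PROOFS

### A.1 Helper Lemmas

**Lemma A.1 (Separating Set).** *There is a set $\mathcal Z$ of $O(H)$ actions such that any two distinct members of $\mathcal J$ differ on $\mathcal Z$.*

*Proof.* By a union bound, with positive probability $O(H)$ uniformly random actions display every pattern on every set of at most $2k$ coordinates. Two members of $\mathcal J$ depend jointly on at most $2k$ coordinates. ∎

The next lemma uses the coloring argument of Janson (2004).

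**Lemma A.2 (Concentration).** *Let $W\subseteq[n]$ contain each coordinate independently. Let $s=\sum_is_i$, where $s_i\in[0,b]$ is a function of $W\cap\mathrm{Pa}_i$. For $y>0$, each of the events $s\ge2\mathbb Es+y$ and $s\le\frac12\mathbb Es-y$ has probability at most $\exp(-y/(k\Delta b))$.*

*Proof.* Each unit shares a parent with at most $k(\Delta-1)$ others. Hence the units split into $k\Delta$ classes, some possibly empty, within which the $s_i$ are independent. A sum $X$ of independent $[0,1]$ variables satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. The variable $s/(k\Delta b)$ is an average of $k\Delta$ such sums, so Hölder's inequality gives it the same two bounds. Apply Markov's inequality. ∎

### A.2 Proofs of Section 3.1

We assume throughout that $T$ is large. The instances use binary treatments, and every treatment other than $1$ is read as $0$.

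**Parameters.** Set
$$D=\min\{\Delta-1,\lceil T^{1/(3k)}\rceil\},\qquad
w=\min\Big\{1,\Big(\frac{D^{3k}}T\Big)^{\frac1{3\kappa+2}},\Big(\frac{D^{6k-3}}T\Big)^{\frac1{3\kappa'+2}}\Big\},$$
and $q_0=\min\{w^{-k},Dw^{-(k-1)}\}$. Then $w\ge T^{-1/5}$. Either $D\ge\Delta/2$ or $w=1$, so
$$w^{1/3}T^{2/3}\ge\underline R/2.\tag{1}$$
By the definition of $w$,
$$q_0^{k-1}D^k=\min\{w^{-\kappa}D^k,\ w^{-\kappa'}D^{2k-1}\}\ \ge\ T^{1/3}w^{2/3},\tag{2}$$
with equality if $w<1$. If $w=1$, then $q_0=1$. In both cases,
$$(q_0D)^{k-1}\le2^kT^{1/3}.\tag{3}$$
Let $d=\lceil\sqrt{\ln T}\rceil$, $h=\lceil q_0^{1/d}\rceil$, $q=h^d$ and $\Gamma=(2dh^2)^{k^2}$. Then $q_0\le q\le2^dq_0$, and both $2^d$ and $\Gamma$ are $e^{O(\sqrt{\ln T})}$.

**Labels and codewords.** Let $V=[k]\times[2h]^d\times[D]$, and call the first coordinate of a vertex its *part*. Consider the tuples $g=(g_1,\dots,g_k)$ with $g_1=0$ and $g_2,\dots,g_k\in[h]^d$. Group them by their squared distances $(\|g_a-g_b\|^2)_{a<b}$, and let $\mathcal G$ be a largest group. Then $|\mathcal G|\ge q^{k-1}/\Gamma$.

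For $g\in\mathcal G$, $c\in[D]^k$, $y\in[h]^d$ and $\beta=(\beta_2,\dots,\beta_k)\in[dh^2]^{k-1}$, define
$$e(g,c,y)=\{(a,\,y+g_a,\,c_a):a\in[k]\},\qquad
S(g,\beta)=\{y\in[h]^d:\langle y,g_a\rangle=\beta_a\text{ for all }a\ge2\}.$$
The *codewords* are the empty set and the sets $C(g,c,\beta)=\bigcup_{y\in S(g,\beta)}e(g,c,y)$.

The *labels* are the elements of $\Lambda=\mathcal G\times[D]^k$, so $|\Lambda|\ge q^{k-1}D^k/\Gamma$. For each $g$, some $S(g,\beta)$ has at least $r=\lceil q/\Gamma\rceil$ points. For $\lambda=(g,c)$, let $E_\lambda$ consist of the edges $e(g,c,y)$ for $r$ of these points. These edges are pairwise disjoint and lie inside one codeword. Each edge determines its label. A subset of $V$ *touches* $\lambda$ if it contains an edge of $E_\lambda$.

**Lemma A.3 (Induced Matchings).** *A set with at most $z\in\{0,1,2,\dots\}$ vertices outside some codeword touches at most $1+2^kqz^{k-1}+z^k$ labels.*

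*Proof.* We may take the codeword to be $C(g,c,\beta)$. Let $e(g',c',y')$ be an edge inside the given set, and let $B\subseteq[k]$ be the parts in which it meets the codeword. For $a\in B$, we have $y'+g'_a=y^a+g_a$ for some $y^a\in S(g,\beta)$. Thus, for $a,b\in B$,
$$g'_a-g'_b=(g_a-g_b)+(y^a-y^b).$$
The two summands are orthogonal by the definition of $S(g,\beta)$, and $\|g'_a-g'_b\|=\|g_a-g_b\|$. Hence $y^a=y^b$.

The vertices in the parts $B$ therefore belong to a single edge $e(g,c,y)$. If $B=[k]$, the label is $(g,c)$. Each other nonempty $B$ accounts for at most $qz^{k-|B|}\le qz^{k-1}$ edges, and $B=\emptyset$ accounts for at most $z^k$. ∎

We next enforce codewords by local rewards, using the gadget of Rosenberg (1975) and degree reduction in the style of Papadimitriou and Yannakakis (1991). For a binary assignment $x$, write $V(x)=\{v\in V:x_v=1\}$.

**Lemma A.4 (Penalty).** *For some $p=(\ln T)^{O(1)}$, there is a function $Q$ of at most $p|V|$ binary variables, including $(x_v)_{v\in V}$, with these properties.*

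1. *$Q$ is a sum of at most $p|V|$ terms. Each term involves at most two variables and takes values in an interval of length $p$. Each variable occurs in at most three terms, and each $x_v$ in at most one.*
2. *$Q(x)$ is a nonnegative integer, and $V(x)$ has at most $Q(x)$ vertices outside some codeword.*
3. *Every codeword equals $V(x)$ for some $x$ with $Q(x)=0$.*

*Proof.* Encode $(g,c,\beta)$ by $O(\ln T)$ bits, and let invalid strings name the empty codeword. For each $v$, integer arithmetic gives a NAND circuit of size $(\ln T)^{O(1)}$ that decides whether a string names a codeword containing $v$.

Embed $V$ in the cube $\{0,1\}^s$, where $s=\lceil\log_2|V|\rceil$. Give each cube vertex a register holding one string, and charge the Hamming distance between adjacent registers. Attach the circuit of $v$ to its register, with one variable per gate and $x_v$ as the output gate. For a gate with inputs $a,b$ and output $1-z$, charge
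$$ab-2az-2bz+3z.$$
This is $0$ if the gate is correct and at least $1$ otherwise. The total charge $Q_0$ satisfies property 3.

For property 2, join each ordered pair of cube vertices by the path that corrects coordinates from left to right. Every cube edge lies on $2^s$ of these paths. If $f$ edges join different strings, then at most $2^sf$ ordered pairs hold different strings. Hence some string is held by all but at most $f$ registers. If $v$ holds this string and all its gates are correct, then $x_v$ indicates membership in the named codeword. There are at most $Q_0$ other vertices.

Each variable occurs in at most $p_0=(\ln T)^{O(1)}$ terms of $Q_0$, and each term varies by at most $3$. Replace each variable by a path of $p_0+1$ copies. The first copy represents the variable, and each term uses a separate later copy. Charge $3p_0$ for each disagreement along the path, and call the result $Q$.

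Resetting a nonconstant path to the value of its first copy removes a charge of at least $3p_0$ and adds at most $3p_0$. So $Q$ is at least the value of $Q_0$ at the first copies, with equality when all paths are constant. All three properties follow. ∎

**Proof of Theorem 3.1.** Set
$$\theta=\frac1{2^{k+3}\Gamma},\qquad z_0=\theta wq_0D,\qquad t_0=\Big\lceil\frac{(T/w)^{2/3}}\theta\Big\rceil,\qquad\epsilon=t_0^{-1/2}.$$
Then $t_0\le T^{4/5+o(1)}\le T/2$. By (2) and the inequalities $w^{k-1}q_0\le D$ and $w^kq_0\le1$, each of $T/t_0$, $qz_0^{k-1}$ and $z_0^k$ is at most $\theta q^{k-1}D^k$. Therefore
$$2T/t_0+2^kqz_0^{k-1}+z_0^k\le|\Lambda|/4.\tag{4}$$

**The instances.** Let $G=p|V|\ge rD$. By (3), $G\le T^{1/(3(k-1))+o(1)}$, so $G^2=o(n)$. Form $\lfloor n/(6G)\rfloor\ge n/(12G)$ disjoint blocks.

Each block has one unit of mean zero for each variable of $Q$, and the treatment of that unit is the variable. For each term $Q'$ of $Q$, the block also has a unit of mean $(\max Q'-Q')/p$. All remaining units form the *pool*.

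Each block receives an independent uniform label $\lambda$. Each edge $e\in E_\lambda$ receives $D$ sensors of mean $\epsilon\prod_{v\in e}x_v$. The sensors of all blocks are placed in the pool by a uniformly random injection, and the other pool units have mean zero. In-degrees are at most $k$, and out-degrees are at most $\max\{3,D+1\}\le\Delta$.

Let $A(x)$ be the number of edges of a block's $E_\lambda$ contained in $V(x)$. By property 3, all blocks can attain $Q=0$ and $A=r$ together. Hence $n$ times the gap of $x$ is the sum over blocks of
$$Q(x)/p+\epsilon D\,(r-A(x)).\tag{5}$$
Fix one block, and condition on the labels and sensors of the others. At least $n/2$ pool units remain available.

**Few labels can be tested.** Let $T_0\le T$ be the largest integer with $\sum_{t\le T_0}Q(x_t)\le z_0t_0/2$. Call a label *tested* if $V(x_t)$ touches it in at least $t_0$ rounds $t\le T_0$.

At most $t_0/2$ of the first $T_0$ rounds have $Q(x_t)>z_0$. So a tested label is touched in at least $t_0/2$ of the others. By Lemmas A.3 and A.4, each of those rounds touches at most
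$$1+Q(x_t)\,(2^kqz_0^{k-2}+z_0^{k-1})$$
labels. Summing over rounds and dividing by $t_0/2$ bounds the number of tested labels by the left side of (4). Thus, on every trajectory, at most a quarter of the labels are tested.

**Change of measure.** We use the second-moment method for mixtures (Ingster and Suslina, 2003). Let $\mathbb P_0$ be the law of the interaction when this block has no sensors. Fix $\lambda$, and modify the experiment by switching off the block's sensors after the $t_0$-th round that touches $\lambda$. Whether $\lambda$ is tested is determined by then, so its probability is unchanged.

For a placement $\sigma$ of these sensors, let $J_\sigma$ be its image. Let $m_t^\sigma\in\mathbb R^n$ be the vector of their means in round $t$ of the modified experiment, with zeros outside $J_\sigma$. It is a function of $x_1,\dots,x_t$. The likelihood ratio with respect to $\mathbb P_0$ is
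$$L_\sigma=\exp\sum_t\Big(\langle m_t^\sigma,Y_t\rangle-\tfrac12\|m_t^\sigma\|^2\Big).$$
The product $L_\sigma L_{\sigma'}$ equals the likelihood ratio for the means $m_t^\sigma+m_t^{\sigma'}$, which has expectation one, multiplied by
$$\exp\sum_t\langle m_t^\sigma,m_t^{\sigma'}\rangle\le\exp\big(\epsilon^2t_0|J_\sigma\cap J_{\sigma'}|\big)=e^{|J_\sigma\cap J_{\sigma'}|}.$$
Let $\sigma,\sigma'$ be independent uniform placements. A fixed set $S$ lies in $J_{\sigma'}$ with probability at most $(2rD/n)^{|S|}$. Hence
$$\mathbb E_0\big[(\mathbb E_\sigma L_\sigma)^2\big]\le\mathbb E\sum_{S\subseteq J_\sigma}(e-1)^{|S|}\mathbf 1\{S\subseteq J_{\sigma'}\}\le e^{4(rD)^2/n}=1+o(1).$$
The modified experiment, averaged over placements, is therefore within total variation $1/4$ of $\mathbb P_0$. Averaging over $\lambda$, the true label is tested with probability at most $1/2$.

**Regret.** Suppose that the true label is not tested. If $T_0<T$, then $\sum_tQ(x_t)>z_0t_0/2$. If $T_0=T$, then $A(x_t)=0$ in at least $T/2$ rounds. Summing (5) over blocks, the regret averaged over the instances is at least
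$$\frac1{24G}\min\Big\{\frac{z_0t_0}{2p},\ \frac{\epsilon rDT}2\Big\}.$$
Both $G$ and $rD$ are within a factor $e^{O(\sqrt{\ln T})}$ of $q_0D$. The bound is thus at least
$$e^{-O(\sqrt{\ln T})}\min\{wt_0,\ \epsilon T\}\ \ge\ e^{-O(\sqrt{\ln T})}\,w^{1/3}T^{2/3},$$
and (1) completes the proof. ∎

### A.3 Proofs of Section 3.2

**Proof of Lemma 3.2.** Consider the $(\ell+1)n$ *basic functions* $\mathbf 1\{x_a=c\}$ and $u_i(x)$ on $\mathcal A$. Let $\Phi(x)$ be the vector of their products over all subsets of size at most $(k-1)j$, including the empty subset. Put $N=e(\ell+1)n/j$. There are at most $N^j$ subsets of size at most $j$, so $\Phi$ has dimension at most $N^{(k-1)j}$.

**Construction.** For $X\subseteq\mathcal A$, a set $B\subseteq[n]$ of size $j$ and $v\in[\ell]^B$, define
$$\mathrm{rk}_{B,v}(X)=\dim\operatorname{span}\{\Phi(x):x\in X,\ x_B=v\}.$$
There are at most $N^j$ pairs $(B,v)$, so these ranks sum to at most $N^{kj}$.

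Let $K_0=(\delta n/(4\Delta j))^j$. Start from $X=\emptyset$. As long as some action of $\mathcal A$ would increase at least $K_0$ of the ranks, add it to $X$. At termination,
$$|X|\le\frac{N^{kj}}{K_0}=M^j,\qquad\text{where}\quad M=\frac{4\Delta j}{\delta n}N^k\in O\Big(\frac\Delta\delta\Big(\frac nj\Big)^{k-1}\Big).$$

For $F\subseteq[n]\times\mathcal J$, let
$$X_F=\{x\in X:\phi(x)\ne u_i(x)\text{ for all }(i,\phi)\in F\}.$$
If $X_F\ne\emptyset$, draw $\lceil M\ln(2n|\mathcal J|)\rceil$ uniform elements of $X_F$. By a union bound, with positive probability they meet every set $X_{F\cup\{(i,\phi)\}}$ of size at least $|X_F|/M$. Fix such a list $L_F$, and take $L_F=\emptyset$ if $X_F=\emptyset$. The family $\mathcal M=\{L_F:|F|<j\}$ satisfies both size bounds.

**Correctness.** For $I\subseteq U$, abbreviate $X_{\{(i,\phi_i):i\in I\}}$ to $X_I$. It suffices to find $I$ with $|I|<j$ and $X_I\ne\emptyset$ such that $|X_{I\cup\{i\}}|\ge|X_I|/M$ for at least half of the $i\in U$. The corresponding list exposes those units. Suppose that no such $I$ exists.

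Choose an *anchor* $a_i\in\mathrm{Pa}_i$ for each unit. Build $I$ in $j$ steps, each time adding a unit $i\in U$ with an unused anchor. While $X_I\ne\emptyset$, also require $|X_{I\cup\{i\}}|<|X_I|/M$.

At least $\delta n/2$ units meet the latter requirement, and they have at least $\delta n/(2\Delta)$ distinct anchors. At most $j-1\le\delta n/(4\Delta)$ anchors have been used. So every step offers at least $\delta n/(4\Delta)$ anchors. Since $j!\le j^j$, the process can produce at least $K_0$ distinct anchor sets $B$. Every outcome has $X_I=\emptyset$, because $|X|\le M^j$.

Fix an outcome $I$ with anchor set $B$. Let $\phi_i^*$ be $\phi_i$ with coordinate $a_i$ frozen at $x^*_{a_i}$, and define
$$P(x)=\prod_{i\in I}\big(\phi_i^*(x)-u_i(x)\big).$$
Since $k\ge2$, each factor is a linear combination of products of at most $k-1$ basic functions. Indicators are idempotent and each $u_i$ occurs in only one factor, so $P$ is a linear function of $\Phi$.

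As $X_I=\emptyset$, the function $P$ vanishes at every $x\in X$ with $x_B=x_B^*$. However, $P(x^*)\ne0$. Adding $x^*$ to $X$ would therefore increase $\mathrm{rk}_{B,x_B^*}$. This holds for at least $K_0$ sets $B$, which contradicts termination. ∎

**Proof of Lemma 3.3.** If $w\ge1$, every clean unit is identified exactly. Let $w<1$. Since $\rho\in\tilde O(1/\delta)$ and $n/j\le C_1\Delta H/(\delta w^k)$, the query counts follow from Lemma 3.2.

**A progress measure.** At the start of an iteration, let $\Psi(L)$ count the pairs $(i,B)$ with $B\subseteq\mathrm{Pa}_i$ such that $\phi_i^B\in\mathcal J_i$ and $\phi_i^B\ne u_i$ somewhere on $L$.

Suppose that $(i,B)$ is counted for the chosen list. One possibility is that $\phi_i^B$ is then deleted. Otherwise it agrees with all answers, so $u_i$ was wrong somewhere on the list, and $\mathcal J_i$ loses at least half its members while staying nonempty. Each pair is therefore counted at most $1+\log_2|\mathcal J|$ times. The chosen lists satisfy
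$$\sum_{\text{iterations}}\Psi(L)\le2^kn(1+\log_2|\mathcal J|).\tag{6}$$

**Progress in bad iterations.** Call an iteration *bad* if some $x\in\mathcal A$ exposes at least $\delta n$ clean units. Condition on the history before a bad iteration. By Lemma 3.2, some $L^*\in\mathcal M$ exposes at least $\delta n/2$ clean units. We claim that the chosen list $L$ has $\Psi(L)\ge\delta n/16$ with probability at least $1-e^{-3H}$.

A clean unit always has $\phi_i\in\mathcal J_i$. If $j=1$, then $L^*$ is the only list, and the pairs $(i,\mathrm{Pa}_i)$ prove the claim.

Let $j\ge2$. Define $s^-$ and $s^+$ like $s$, but summing over the clean units and over all units, respectively. Then $s^-\le s\le s^+$. The $i$-th summand of $s^\pm$ lies in $[0,w^{-k}]$ and depends only on $W\cap\mathrm{Pa}_i$.

The event $W\cap\mathrm{Pa}_i=B$ has probability at most $w^{|B|}$, and $\mathrm{ess}(\phi_i^B)\le|B|$. Hence $\mathbb Es^+(L')\le\Psi(L')$ for every fixed list $L'$. Also, $\phi_i^W=\phi_i$ with probability at least $w^{\mathrm{ess}(\phi_i)}$, so $\mathbb Es^-(L^*)\ge\delta n/2$.

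Apply Lemma A.2 with $y=\delta n/16$ to $s^-(L^*)$ and to every $s^+(L')$. For large $C_1$, the total failure probability is at most
$$(|\mathcal M|+1)\exp\Big(-\frac{C_1H(j-1)}{16k}\Big)\le e^{-3H}.$$
Outside this event,
$$\frac{\delta n}4-\frac{\delta n}{16}\le s(L^*)\le s(L)\le2\Psi(L)+\frac{\delta n}{16},$$
which proves the claim.

**The output.** With probability at least $1-\rho e^{-3H}=1-O(1/T)$, the claim holds in every bad iteration. By (6), at most $\rho/4$ iterations are then bad.

Fix $x\in\mathcal A$. If the output is wrong for a clean unit at $x$, then at least $\rho/2$ of its predictions there were wrong. At least $\rho/4$ of these came from iterations that were not bad. Those iterations make at most $\rho\delta n$ errors on clean units at $x$ in total. So at most $4\delta n$ clean units are wrong. ∎

**Proof of Theorem 3.4.** We specify the two remaining steps of Algorithm 2 and then bound its regret.

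**Answering queries.** For resolution $\eta$ and offset $o$, let $\psi(y)=\lfloor y/\eta+o/K\rfloor$ and $\tau=\eta/(5K)$. Since $\eta\ge1/T$, we have $\phi_i=\psi\circ\mu_i\in\mathcal J$.

To answer a query at $x$, play $x$ for $\lceil C_2H/\eta^2\rceil$ rounds and compute the sample means $\bar y_i$. Return $\psi(\bar y_i)$ if $\psi$ is constant on $[\bar y_i-\tau,\bar y_i+\tau]$, and a blank otherwise.

For large $C_2$, all sample means computed within $T$ rounds are $\tau$-accurate with probability at least $1-1/T$. We may therefore analyze the run in which inaccurate sample means are replaced by the true means, which changes the regret by at most $1$. In this run, every non-blank answer is correct.

Call unit $i$ clean for $(\eta,o)$ if $\psi$ is constant within distance $2\tau$ of each value of $\mu_i$. Such a unit never gives a blank. The jumps of different offsets are at least $5\tau$ apart, so each of the at most $\ell^k$ values of $\mu_i$ spoils at most one offset. Every unit is thus clean for a majority of the $K$ offsets.

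There are $O(H^2)$ calls to Algorithm 1. Failures of Lemma 3.3 therefore contribute $O(H^2)$ to the regret, and it remains to count the regret up to the first failure.

**Combining the outputs.** Fix a phase $\epsilon$ and $x\in\mathcal A$. Let $\hat\mu_i^\eta(x)$ be $\eta$ times the median of the $K$ outputs at resolution $\eta$. It is within $\eta$ of $\mu_i(x)$ whenever all clean offsets are right. By Lemma 3.3, it is *inaccurate*, meaning off by more than $\eta$, for at most $4Kn\epsilon/\eta$ units.

Start from the estimate $0$. For $\eta=1,\frac12,\dots,\epsilon$ in turn, move the estimate as close to $\hat\mu_i^\eta(x)$ as a step of length at most $2\eta$ allows. Call the result $\hat\mu_i(x)$, and let $\hat\mu=\frac1n\sum_i\hat\mu_i$.

As long as all resolutions so far are accurate, the error after step $\eta$ is at most $\eta$. Indeed, by induction, that step projects $\hat\mu_i^\eta(x)$ onto an interval containing $\mu_i(x)$. If $\eta$ is the first inaccurate resolution, the error before it is at most $2\eta$, and the remaining steps total at most $4\eta$. Consequently, for all $x\in\mathcal A$,
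$$|\hat\mu(x)-\mu(x)|\le\epsilon+\sum_\eta6\eta\cdot\frac{4K\epsilon}\eta\le\alpha\epsilon .$$
Optimal actions are therefore never removed, and all actions surviving phase $\epsilon$ have gap at most $4\alpha\epsilon$. During phase $\epsilon$, all gaps in $\mathcal A$ are at most $8\alpha\epsilon$.

**Regret of one call.** Write $\delta=\epsilon/\eta$ and $w=w_\epsilon/\delta$. A query lasts $\tilde O(\delta^2/\epsilon^2)$ rounds. If $w\ge1$, there are $O(H)$ queries and $\delta^2\le w_\epsilon$, so the call costs $\tilde O(w_\epsilon/\epsilon^2)$.

Let $w<1$. A probe changes the mean of unit $i$ from its value at $x^0$ only if $W$ meets $\mathrm{Pa}_i$. Given the past, this has probability at most $kw$. The expected gap of a probe is thus at most $8\alpha\epsilon+kw$. By Lemma 3.3, the call costs
$$\tilde O\Big(\frac{\delta^2}{\epsilon^2}\Big[\frac w\delta+\epsilon\Delta^k\delta^{-k-1}w^{-\kappa}\Big]\Big)
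=\tilde O\Big(\frac{w_\epsilon+\epsilon\Delta^kw_\epsilon^{-\kappa}\delta^{\kappa-k+1}}{\epsilon^2}\Big)
=\tilde O\Big(\frac{w_\epsilon}{\epsilon^2}\Big).$$
The last step uses $\kappa\ge k$ and $w_\epsilon^{\kappa+1}=\Delta^k\epsilon$, which holds because $w_\epsilon<1$.

**Total regret.** Let
$$\epsilon_*=\overline R/T=\min\big\{T^{-1/3},\ (\Delta^kT^{-\kappa-1})^{1/(3\kappa+2)}\big\}.$$
Substituting either value gives $w_{\epsilon_*}\le T\epsilon_*^3$. The function $w_\epsilon/\epsilon^2$ is decreasing, so all calls together cost $\tilde O(T\epsilon_*)$. The last phase has $\epsilon<2\epsilon_*$, so the remaining rounds cost at most $8\alpha\epsilon_*T$. The regret is $\tilde O(\overline R)$. ∎

### A.4 Proofs of Section 4

**Proof of Corollary 4.1.** Under the stated assumptions, Theorems 3.1 and 3.4 give $\underline R\,T^{-o(1)}\le R_T^*\le\overline R\,T^{o(1)}$. The two expressions involving $\Delta$ in $\overline R$ and $\underline R$ are
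$$T^{2/3}\Big(\frac{\Delta^k}{T^{1/3}}\Big)^{\frac1{3\kappa+2}}\qquad\text{and}\qquad T^{2/3}\Big(\frac{\Delta^{2k-1}}{T^{1/3}}\Big)^{\frac1{3\kappa'+2}}.$$
At $T=\Delta^{3k^2+2}$, both equal $T^{2/3}\Delta^{-1/3}$. The ratio of the second to the first decreases in $T$, because $\kappa'<\kappa$. Hence $\underline R=\overline R$ whenever $T\le\Delta^{3k^2+2}$.

The first expression is at least $T^{2/3}$ exactly when $\Delta\ge T^{1/(3k)}$. This proves parts 1 and 2. Part 3 follows by holding $\Delta$ fixed in the two expressions. ∎
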